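\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\widehat{\sigma}}
\newcommand{\Delt}{\Delta B}
\newcommand{\Iflow}{\dot{\mathcal I}}

\title{\bfseries A short derivation of the foresight laws for entropy production
in a two-agent linear--quadratic game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents with reciprocal preferences can violate detailed balance when each plans
ahead separately. Dey showed this for a discounted linear--quadratic game with two
scalar states and equal, independent noises. With unequal self-anchoring, on the
feedback Nash branch that vanishes with the planning timescale $\tau$, the drift
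asymmetry is of order $\tau^5$, the normalized entropy production of order $\tau^8$,
and the normalized information flow of order $\tau^4$. We prove these laws, with the
same coefficients and remainders, from the leading term of the feedback alone. One
combination of the Riccati equations writes the asymmetry as an exact multiple of the
anchoring difference, and the exponent five is read off by counting factors. The same
combination gives the cubic law for unequal cost curvatures along the partners'
coordinates. For conformist--contrarian coupling, an exact quotient gives the initial
$\tau^2$ decrease of the normalized entropy production. With equal anchoring, a
two-line inequality places its long-foresight limit below its short-foresight limit,
and the stationary information flow vanishes. We also prove that this long-foresight
limit exists.
\end{abstract}

\section{Introduction}\label{sec:intro}
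A stable linear Langevin system with isotropic noise carries a stationary current
exactly when its drift matrix is nonsymmetric. Its entropy production and information
flows are then explicit functions of that matrix
\cite{kwon2005,godreche2019,horowitz2014,loos2020}. In a linear--quadratic (LQ) game,
the drift is known only implicitly, through coupled Riccati equations \cite{starr1969}.
Solutions can be obtained by fixed-point arguments \cite{papa1979}, and symmetric
duopolies with adjustment costs have been analyzed in detail \cite{jun2004}. It is also
known that passing from open-loop to state-feedback strategies can destroy a potential
structure \cite{hosseinirad}.

Dey \cite{dey} connected these subjects by finding how the irreversibility of a
two-agent Nash drift depends on the planning timescale $\tau$. His main result is the
fifth-order law for reciprocal coordination. Since his paper has no numbered theorem,
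we prove all four groups of analytical results announced in its abstract:
\begin{itemize}
\item the fifth-order law and its consequences, Eqs.~(37)--(39) and (45) of
Ref.~\cite{dey}, which are Eqs.~\eqref{eq:law5}--\eqref{eq:law4} below;
\item the cubic law for general quadratic costs with a common cross term, his
Eq.~(41) and our Eq.~\eqref{eq:law3};
\item the quadratic law for conformist--contrarian coupling, his Eq.~(49) and our
Eq.~\eqref{eq:law2};
\item for that coupling with equal anchoring, the long-foresight limit, his Eq.~(56),
and the absence of information flow, both in our Eq.~\eqref{eq:long}.
\end{itemize}
The first three concern $\tau\to0$ on the branch of equilibria that vanishes in this
limit.

The derivation in Ref.~\cite{dey}, the only earlier one known to us, is elementary but
computational. It expands the Riccati solution to third order, which takes six cubic
coefficients for coordination and four for conformist--contrarian coupling. The
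fifth-order law comes from inserting a difference of two such coefficients into an
exact identity. The long-foresight inequality comes from locating the root of a cubic
by a discriminant and three evaluations.

Here we compute no correction to the Riccati solution. We group the six equations in
three pairs that share one factor, the discount rate plus the trace of the drift. The
cancellations then take place exactly, before any approximation is made. The model, the
subtraction of the two off-diagonal equations, and the symmetric reduction and cubic
for equal anchoring are due to Dey. Our contribution is the paired form and its three
consequences, Eqs.~\eqref{eq:key}, \eqref{eq:quotient} and \eqref{eq:bound}. No result
of Ref.~\cite{dey} is assumed.

\section{Model and Nash feedback}\label{sec:model}
\subsection{Costs, equilibria, and assumptions}
Agent $i\in\{1,2\}$, whose partner is $j$, steers $dx_i=u_i\,dt+\sqrt{2D}\,dW_i$. The
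Wiener processes are independent and $D>0$. The agent minimizes
\begin{equation}
 \E\int_0^\infty e^{-\rho t}\Bigl[c_i(\bm x)+\frac r2u_i^2\Bigr]dt,\qquad
 c_i=\frac a2(x_i-s_ix_j)^2+\frac{b_i}2(x_i-m_i)^2,
 \label{eq:cost}
\end{equation}
where $a,b_i,r>0$ and $\rho=1/\tau$. The signs are $(s_1,s_2)=(1,1)$ for
\emph{reciprocal coordination} and $(1,-1)$ for \emph{conformist--contrarian coupling}.
We write $\Lambda=2a+b_1+b_2$. The Hessians of the $c_i$ are
\begin{equation}
 Q_1=\begin{pmatrix}q_1&\kappa_1\\ \kappa_1&\gamma_1\end{pmatrix},\quad
 Q_2=\begin{pmatrix}\gamma_2&\kappa_2\\ \kappa_2&q_2\end{pmatrix},\qquad
 q_i=a+b_i,\quad \kappa_i=-as_i,\quad \gamma_i=a.
 \label{eq:Q}
\end{equation}
By \emph{general quadratic costs} we mean that $q_i,\kappa_i,\gamma_i$ are arbitrary.
Dividing both objectives by $r$ does not alter the game. We therefore calculate with
$r=1$ and restore $r$ in the final laws through $Q_i\to Q_i/r$.

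In a feedback Nash equilibrium with value functions $V_i$, the controls are
$u_i=-\partial_iV_i$ and
\[
 \rho V_i=c_i-\tfrac12(\partial_iV_i)^2-\partial_jV_i\,\partial_jV_j+D\nabla^2V_i .
\]
As in Ref.~\cite{dey}, the $V_i$ are quadratic. Let $P_i$ be their Hessians and $\Pi_i$
the projection onto coordinate $i$. The quadratic terms give the Riccati equations
\begin{equation}
 \rho P_i=Q_i-\mathcal R_i(P),\qquad
 \mathcal R_i(P)=P_i\Pi_iP_i+P_i\Pi_jP_j+P_j\Pi_jP_i .
 \label{eq:riccati}
\end{equation}
The $m_i$ do not appear here and only move the stationary mean. The deviation $\bm y$
from that mean obeys $d\bm y=-B\bm y\,dt+\sqrt{2D}\,d\bm W$, with
\begin{equation}
 P_1=\begin{pmatrix}A&C\\C&E\end{pmatrix},\qquad
 P_2=\begin{pmatrix}F&G\\G&H\end{pmatrix},\qquad
 B=\Pi_1P_1+\Pi_2P_2=\begin{pmatrix}A&C\\G&H\end{pmatrix}.
\end{equation}
A solution is \emph{stabilizing} if the eigenvalues of $B$ have positive real parts,
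that is, if $A+H>0$ and $AH>CG$. The drift asymmetry is $\Delt=C-G$.

For small $\tau$, the map $P\mapsto\tau[Q-\mathcal R(P)]$ is a contraction of the closed
unit ball of pairs of symmetric matrices. Its fixed point is the only solution of
Eq.~\eqref{eq:riccati} in that ball, and we call it the \emph{short-foresight branch}.
It is $O(\tau)$, so $\mathcal R(P)=O(\tau^2)$ and
\begin{equation}
 P_i=\tau Q_i+O(\tau^3).
 \label{eq:leading}
\end{equation}
For the costs~\eqref{eq:cost} this branch is stabilizing at small $\tau$, because
$q_i>a=|\kappa_i|$. Equation~\eqref{eq:leading} is the only approximation used below.

\subsection{The Riccati system in paired form}
Set
\[
 \lambda=\rho+A+H,\qquad d=A-H,
\]
so that $\lambda+d=\rho+2A$ and $\lambda-d=\rho+2H$. The $11$, $12$ and $22$ entries of
$\mathcal R_1$ are $A^2+2CG$, $(A+H)C+EG$ and $C^2+2HE$. Those of $\mathcal R_2$ follow
by exchanging the agents. Hence Eq.~\eqref{eq:riccati} is the system
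\begin{subequations}\label{eq:pairs}
\begin{align}
 \lambda A&=q_1+AH-2CG, & \lambda H&=q_2+AH-2CG, \label{eq:own}\\
 \lambda C&=\kappa_1-EG, & \lambda G&=\kappa_2-FC, \label{eq:cross}\\
 (\lambda-d)E&=\gamma_1-C^2, & (\lambda+d)F&=\gamma_2-G^2. \label{eq:partner}
\end{align}
\end{subequations}

\section{Stationary entropy production and information flow}\label{sec:ou}
Let $p$ be the stationary density of a stabilizing solution, $p_1$ and $p_2$ its
marginals, and $\bm v=-B\bm y-D\nabla\ln p$ the current velocity. The entropy
production, its normalized version, and the information flow of agent~1 are defined by
\cite{horowitz2014,loos2020,dey}
\begin{equation}
 \sigma=\frac{\E|\bm v|^2}{D},\qquad \ep=\frac{\sigma}{\tr B},\qquad
 \Iflow_1=\E\Bigl[v_1\,\partial_1\ln\frac{p}{p_1p_2}\Bigr].
 \label{eq:defs}
\end{equation}
Agent~1 is said to track agent~2 when $\Iflow_1>0$. A standard Gaussian calculation,
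given in Appendix~\ref{app:ou}, yields
\begin{equation}
 \ep=\omega^2,\qquad
 \frac{\Iflow_1}{\tr B}=\frac{\omega}{1+\omega^2}\,\frac{AC+HG}{(A+H)^2},
 \qquad\text{where}\quad \omega=\frac{C-G}{A+H}.
 \label{eq:observables}
\end{equation}

\section{Reciprocal coordination: an exact formula for the asymmetry}\label{sec:coord}
\subsection{The identity}
Consider general quadratic costs with $\kappa_1=\kappa_2=\kappa$. Subtracting within
each of the first two pairs gives
\begin{equation}
 \lambda d=q_1-q_2,\qquad \lambda\,\Delt=FC-EG.
 \label{eq:differences}
\end{equation}
The third pair supplies the products $FC$ and $EG$. Multiply its second equation by
$C$, its first by $G$, and subtract:
\[
 \lambda(FC-EG)+d\,(FC+EG)=(\gamma_2-\gamma_1)C+(\gamma_1+CG)\,\Delt .
\]
With Eq.~\eqref{eq:differences}, and for $\lambda\neq0$, this becomes
\begin{equation}
 \boxed{\;(\lambda^2-\gamma_1-CG)\,\Delt
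 =(\gamma_2-\gamma_1)\,C+(q_2-q_1)\,\frac{FC+EG}{\lambda}\;}
 \label{eq:key}
\end{equation}

\subsection{Short-foresight scaling laws}
By Eq.~\eqref{eq:leading},
\[
 \lambda=\tau^{-1}[1+O(\tau^2)],\qquad C=\kappa\tau+O(\tau^3),\qquad
 FC+EG=\kappa(\gamma_1+\gamma_2)\tau^2+O(\tau^4).
\]
The factor multiplying $\Delt$ in Eq.~\eqref{eq:key} is $\tau^{-2}[1+O(\tau^2)]$, so
\begin{equation}
 \Delt=(\gamma_2-\gamma_1)\bigl[\kappa\tau^3+O(\tau^5)\bigr]
 +(q_2-q_1)\bigl[\kappa(\gamma_1+\gamma_2)\tau^5+O(\tau^7)\bigr].
 \label{eq:both}
\end{equation}
This contains both scaling laws, which we now state with $r$ restored.

\emph{Cubic law.} For general quadratic costs with a common cross term $\kappa$, the
short-foresight branch satisfies
\begin{equation}
 \Delt=\frac{\kappa(\gamma_2-\gamma_1)}{r^2}\,\tau^3+O(\tau^5).
 \label{eq:law3}
\end{equation}
For example, adding $g(x_2-n)^2/2$ to the coordination cost of agent~1 raises
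$\gamma_1$ by $g$, and the leading term is then $ag\tau^3/r^2$.

\emph{Fifth-order law.} For reciprocal coordination we have $\gamma_1=\gamma_2=a$,
$\kappa=-a$ and $q_2-q_1=b_2-b_1$. The first term of Eq.~\eqref{eq:both} vanishes,
remainder included. Thus, on the short-foresight branch and for all $a,b_1,b_2,r>0$,
\begin{equation}
 \Delt=\frac{2a^2(b_1-b_2)}{r^3}\,\tau^5+O(\tau^7).
 \label{eq:law5}
\end{equation}
Up to factors $1+O(\tau^2)$, Eq.~\eqref{eq:leading} gives $\tr B=\Lambda\tau/r$ and
$(AC+HG)/(A+H)^2=-a/\Lambda$. Equation~\eqref{eq:observables} therefore yields
\begin{gather}
 \ep=\frac{4a^4(b_1-b_2)^2}{r^4\Lambda^2}\,\tau^8+O(\tau^{10}),\qquad
 \sigma=\frac{4a^4(b_1-b_2)^2}{r^5\Lambda}\,\tau^9+O(\tau^{11}),\label{eq:law8}\\
 \frac{\Iflow_1}{\tr B}=\frac{2a^3(b_2-b_1)}{r^2\Lambda^2}\,\tau^4+O(\tau^6).
 \label{eq:law4}
\end{gather}
In particular, at short foresight the agent with the weaker anchor is the tracker.

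\emph{Curvature mismatch.} Dey attributes the asymmetry to the mismatch $F-E$ of the
value-function curvatures. Its size is now a consequence of the law. With $r=1$, the
second relation in Eq.~\eqref{eq:differences} reads $(\lambda-E)\Delt=C(F-E)$, which is
his Eq.~(34). Equation~\eqref{eq:law5} then gives $F-E=2a(b_2-b_1)\tau^3+O(\tau^5)$.

\section{Conformist--contrarian coupling: reduced irreversibility}\label{sec:cc}
\subsection{Short foresight}
Now $\kappa_1=-a$ and $\kappa_2=a$. Divide the difference of the pair~\eqref{eq:cross}
by the sum of the pair~\eqref{eq:own}. The factor $\lambda$ cancels, and
Eq.~\eqref{eq:leading} evaluates the remaining products:
\begin{equation}
 -\omega=\frac{2a+EG-FC}{\Lambda+2AH-4CG}
 =\frac{2a+2a^2\tau^2+O(\tau^4)}{\Lambda+(2q_1q_2+4a^2)\tau^2+O(\tau^4)}.
 \label{eq:quotient}
\end{equation}
The last quotient equals
$(2a/\Lambda)[1-(2q_1q_2+4a^2-a\Lambda)\tau^2/\Lambda+O(\tau^4)]$. Squaring and
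restoring $r$, we find on the short-foresight branch, for all $a,b_1,b_2,r>0$,
\begin{equation}
 \ep=\frac{4a^2}{\Lambda^2}
 -\frac{8a^2\,[4a^2+a(b_1+b_2)+2b_1b_2]}{r\Lambda^3}\,\tau^2+O(\tau^4).
 \label{eq:law2}
\end{equation}

\subsection{Equal anchoring and long foresight}\label{sec:long}
Let $b_1=b_2=b$ and $q=a+b$. Take any stabilizing solution of Eqs.~\eqref{eq:pairs}
with $\rho\ge0$; the endpoint $\rho=0$ is allowed.

\emph{Symmetry.} Since $\lambda>0$, the first pair gives $H=A>0$, so $d=0$. Adding the
second pair and eliminating $E$ and $F$ with the third gives
$(\lambda^2+a-CG)(C+G)=0$. Stability implies $CG<A^2<\lambda^2$. Hence $G=-C$ and
$F=E$. By Eq.~\eqref{eq:observables}, $\Iflow_1=0$ and $\omega=C/A$. The system is now
\begin{equation}
 \lambda A=q+A^2+2C^2,\qquad (\lambda-E)C=-a,\qquad \lambda E=a-C^2,
 \label{eq:three}
\end{equation}
with $\lambda=\rho+2A$.

\emph{The inequality.} The first and third equations show that
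$\lambda A>a\ge\lambda E$, so $A>E$. The first two then give
\begin{equation}
 0<-\omega=\frac{a}{A(\lambda-E)}=\frac{a}{q+2C^2+A(A-E)}<\frac aq .
 \label{eq:bound}
\end{equation}
At $\rho=0$ this is the inequality of Ref.~\cite{dey}, where a finite stabilizing limit
as $\rho\to0$ is assumed. The next step removes that assumption.

\emph{Existence of the limit.} Put $c=-C>0$. The first equation of~\eqref{eq:three} is
equivalent to $\lambda^2=\rho^2+4q+8c^2$. Eliminating $E$ from the other two leaves
\[
 \frac{c}{\sqrt{\rho^2+4q+8c^2}}\;\bigl(\rho^2+4q-a+9c^2\bigr)=a .
\]
Both factors are positive and strictly increasing in $c$, and their product runs from
$0$ to $\infty$. So there is exactly one root, and it is continuous in $\rho\ge0$.
Conversely, the root defines a stabilizing solution through $A=(\lambda-\rho)/2>0$ and
$E=(a-c^2)/\lambda$. The stabilizing solution is thus unique for each $\rho\ge0$, and as
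$\tau\to\infty$ it tends to the one at $\rho=0$.

\emph{Value of the limit.} At $\rho=0$ we have $\lambda=2A$. With $z=C/A$,
Eq.~\eqref{eq:three} gives $A^2(1-2z^2)=q$ and $A^2z(4+z^2)=a(z-2)$. Eliminating $A^2$,
\begin{equation}
 (3a+b)z^3-4az^2+(3a+4b)z+2a=0.
 \label{eq:cubic}
\end{equation}
The derivative of the left side is at least $a(9z^2-8z+3)>0$, so there is a single real
root $z_*$. Combining this with Eqs.~\eqref{eq:law2} and \eqref{eq:bound}, for equal
anchoring and all $a,b,r>0$,
\begin{equation}
 \lim_{\tau\to\infty}\ep=z_*^2<\frac{a^2}{(a+b)^2}=\lim_{\tau\to0^+}\ep,
 \qquad \Iflow_1=0\ \text{ for every }\tau .
 \label{eq:long}
\end{equation}

\section{Discussion and conclusions}
The exponents of the drift asymmetry can be read directly from Eq.~\eqref{eq:key}. Each
Riccati entry contributes one power of $\tau$, and so does each factor $1/\lambda$. A
difference between the $\gamma_i$ is multiplied by one entry and $\lambda^{-2}$, which
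makes three powers. A difference between the anchors is multiplied by two entries and
$\lambda^{-3}$, which makes five. For conformist--contrarian coupling, $\lambda$ drops
out of the normalized asymmetry, and the long-foresight inequality reduces to $A>E$.

Because the paired equations are exact, they also apply away from the two limits.
Appendix~\ref{app:global}, which is not needed for the results above, proves two
statements about every stabilizing solution for the costs~\eqref{eq:cost}, at any
$\tau$. In reciprocal coordination, detailed balance holds if and only if $b_1=b_2$, and
otherwise the weakly anchored agent tracks its partner. In conformist--contrarian
coupling, $\ep$ lies below its short-foresight limit for unequal anchors too.

The argument uses two scalar states, a common control cost, and equal independent
noises. We have shown that a stabilizing solution exists for small $\tau$, and that it
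exists and is unique for all $\tau$ in the setting of Sec.~\ref{sec:long}. We make no
such claim in the other cases. The peaks and plateaus found numerically for reciprocal
coordination in Ref.~\cite{dey} are not addressed.

\appendix
\section*{Appendices}
\section{Gaussian formulas for the stationary observables}\label{app:ou}
We use the known factorization of the drift through the inverse covariance
\cite{kwon2005,godreche2019}. The stationary law is a centered Gaussian whose covariance
satisfies $B\Sigma+\Sigma B^T=2DI$, so $B\Sigma-DI$ is antisymmetric. With
$S=D\Sigma^{-1}$ and $R=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$, this
means $B=(I+wR)S$ for some real $w$. As $S$ is symmetric, $\tr B=\tr S$ and
$\Delt=w\tr S$. Therefore $w=\omega$, and
\[
 \bm v=(S-B)\bm y=-\omega RS\bm y,\qquad
 \E[(S\bm y)\bm y^T]=DI,\qquad \E[(S\bm y)(S\bm y)^T]=DS.
\]
The definitions~\eqref{eq:defs} now give $\sigma=\omega^2\tr S=\omega^2\tr B$ and
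\[
 \Iflow_1=\E\Bigl[-\omega(S\bm y)_2
 \Bigl(\frac{y_1}{\Sigma_{11}}-\frac{(S\bm y)_1}{D}\Bigr)\Bigr]=\omega S_{12}.
\]
Finally, $(1+\omega^2)S=(I-\omega R)B$, whose $12$ entry is
$C-\omega H=(AC+HG)/(A+H)$. This proves Eq.~\eqref{eq:observables}.

\section{Two extensions to arbitrary foresight}\label{app:global}
Fix the costs~\eqref{eq:cost}, any $\rho>0$, and any stabilizing solution. With
$M=B+\rho I/2$, Eq.~\eqref{eq:riccati} reads $M^TP_i+P_iM=Q_i+P_i\Pi_iP_i$. The right
side is positive definite, since $q_i>0$ and $\det Q_i=ab_i>0$. Hence
$P_i=\int_0^\infty e^{-M^Tt}(Q_i+P_i\Pi_iP_i)e^{-Mt}\,dt$ is positive definite, and
$A,H,E,F>0$.

\subsection{Reciprocal coordination: direction of the current}
The sum of the pair~\eqref{eq:own}, together with $AH>CG$, gives
$\lambda^2>\lambda(A+H)>2a-2CG$. Also $\lambda^2>4AH>4CG$. Averaging the two bounds, we
obtain $\lambda^2-a-CG>0$. Next,
\[
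 \lambda(\rho+2H)>\lambda H+AH=q_2+2(AH-CG)>a\ge(\rho+2H)E ,
\]
so $E<\lambda$, and likewise $F<\lambda$. Equation~\eqref{eq:differences} says that
$(\lambda-F)C=(\lambda-E)G$, so $C$ and $G$ have the same sign. It is negative because
$\lambda C+EG=-a$. Thus $FC+EG<0$ and $AC+HG<0$, and Eqs.~\eqref{eq:key} and
\eqref{eq:observables} give
\begin{equation}
 \operatorname{sgn}\Delt=-\operatorname{sgn}\Iflow_1=\operatorname{sgn}(b_1-b_2).
\end{equation}

\subsection{Conformist--contrarian coupling: unequal anchoring}
The quantities $\lambda C+EG=-a$ and $\lambda G+FC=a$ have opposite signs, which forces
$CG<0$. Then $\lambda A>q_1+AH$, that is, $(\rho+A)A>q_1$. Consequently
$F\le a/(\rho+2A)<aA/q_1$, and likewise $E<aH/q_2$. Define $\xi=q_1|G|/(aA)$ and
$\eta=q_2|C|/(aH)$, so that
\[
 F|C|<\eta\,\frac{a^2AH}{q_1q_2},\qquad E|G|<\xi\,\frac{a^2AH}{q_1q_2}.
\]
From $\lambda|G|\le a+F|C|$ and $a<q_2$ we get
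\[
 \xi=\frac{q_1\lambda|G|}{a\lambda A}<\frac{q_1+\eta AH}{q_1+AH}\le\max\{1,\eta\}.
\]
In the same way $\eta<\max\{1,\xi\}$, so both $\xi$ and $\eta$ are less than $1$. Since
$a\Lambda<2q_1q_2$, it follows that $E|G|+F|C|<4aAH/\Lambda$. The first, exact equality
in Eq.~\eqref{eq:quotient} now gives
\begin{equation}
 |\omega|<\frac{2a+4aAH/\Lambda}{\Lambda+2AH}=\frac{2a}{\Lambda},
 \qquad\text{that is,}\qquad \ep<\frac{4a^2}{\Lambda^2}.
\end{equation}

\end{document}
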